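# The Price of Not Observing Derivatives in Continuous-time Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning to control an unknown ordinary differential equation (ODE) usually assume that the state derivative is measured. We determine what can be achieved when only noisy states are available. For $s$-smooth dynamics with $d$ state and control variables, finding an $\varepsilon$-optimal control takes $\widetilde\Theta(\varepsilon^{-2-(d+1)/s})$ measurements. This holds for every $s\ge1$, with no assumption of controllability, stability or coverage. The same number is necessary and sufficient for learning a model that predicts every trajectory. With a derivative sensor, $d+1$ becomes $d$ for model learning, so losing that sensor costs exactly one dimension. Numerical differentiation costs two. The saving comes from random control perturbations that make each measurement informative about many points of a trajectory. For Lipschitz dynamics we also prove that the minimax regret over $N$ episodes with $N$ measurements is $\widetilde\Theta(N^{(d+2)/(d+3)})$.

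## 1 Introduction

A robot arm, a bioreactor and a patient under treatment all evolve continuously, and their sensors report the state with noise. A model-based agent needs the vector field, which is the rate of change of that state. Recovering it from nearby readings amplifies the noise. This matters most when readings are expensive.

Treven et al. (2023) proved no-regret guarantees for reinforcement learning (RL) with nonlinear ODEs and showed the importance of deciding when to measure. Their agent observes the exact state together with a noisy derivative. They suggest estimating derivatives numerically in practice, and they leave learning from noisy states as an open problem.

This problem is not just a change of noise level. A state measurement reveals only an integral of the unknown field, along a path that is itself unknown. For ODEs without inputs, the resulting loss is understood: the optimal estimation rate is that of regression in two additional dimensions (Schötz, 2024; Schötz and Siebel, 2024). An agent that chooses the input can do better, and we determine by how much.

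**Contributions.** We prove matching upper and lower bounds, up to logarithms, for continuous-time RL from noisy states. The number of measurements needed to predict all trajectories to accuracy $\varepsilon$ is as follows.

| Sensor and inputs | Measurements |
|---|---|
| Noisy state and derivative | $\widetilde\Theta(\varepsilon^{-2-d/s})$ |
| Noisy state | $\widetilde\Theta(\varepsilon^{-2-(d+1)/s})$ |
| Noisy state, boundedly many input switches per episode | $\Omega(\varepsilon^{-2-(d+2)/s})$ |

The middle row is our main result. Its upper bound uses one measurement per episode, and every episode starts from the same state. Its lower bound allows any adaptive measurement schedule, and it holds even for the easier task of optimizing a single known cost. We also find the optimal trade-off between regret and measurement budget. For Lipschitz dynamics this covers all budgets up to one measurement per episode, and for smoother dynamics it covers a smaller range.

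## 2 Problem setting

We consider the system
$$\dot x(t)=f^*(x(t),u(t)),\qquad x(0)=0,\qquad t\in[0,1],$$
with $x\in\mathbb R^{d_x}$, $u\in\mathcal U=[0,1]^{d_u}$ and $d_u\ge1$. Put $d=d_x+d_u$. A *control* is a measurable map $u:[0,1]\to\mathcal U$. We write $x^u_f$ for its trajectory under dynamics $f$, and $x^u=x^u_{f^*}$. For a known running cost $c$, let
$$V(u,f)=\int_0^1c(x_f^u(t),u(t))\,dt,\qquad V^*(f)=\inf_uV(u,f).$$
The system is deterministic, so no feedback policy does better than $V^*(f)$.

**Definition 1 (Agent).** In each episode, an agent applies a control and chooses measurement times. A measurement at time $t$ returns $x(t)+\xi$, with fresh noise $\xi\sim\mathcal N(0,I)$. Inputs and measurement times may depend on all earlier measurements, including those of the current episode. The agent has no other access to the state. Its *budget* $M$ bounds the total number of measurements.

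Other horizons and noise levels reduce to this case by rescaling.

**Performance measure.** If $u_n$ is the control applied in episode $n$, the regret is
$$R_N=\sum_{n=1}^N\big(V(u_n,f^*)-V^*(f^*)\big).$$
We call $\hat f$ an *$\varepsilon$-model* if $\|x^u_{\hat f}-x^u\|_\infty\le\varepsilon$ for every control $u$. The following quantities are worst cases over the dynamics and costs of Section 2.1.

- $M_{\rm model}(\varepsilon)$ is the least budget with which an agent outputs an $\varepsilon$-model with probability at least $3/4$.
- $M_{\rm ctrl}(\varepsilon)$ is the corresponding budget for an $\varepsilon$-optimal control.
- $\mathcal R(N,M)$ is the minimax expected regret with budget $M$.

Planning in an $\varepsilon$-model gives $M_{\rm ctrl}(3\varepsilon)\le M_{\rm model}(\varepsilon)$.

### 2.1 Assumptions

Fix $s\ge1$, and put $r=\lceil s\rceil-1$ and $\alpha=s-r\in(0,1]$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the partial derivatives of $g$ of order at most $r$, and of the $\alpha$-Hölder constants of those of order $r$.

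**Assumption 1 (Smoothness).** The dynamics lie in $\mathcal F=\{f:\|f\|_{C^s}\le B\}$, where $s$ and $B$ are known. The cost is $1$-Lipschitz.

For $s=1$ this asks only for bounded Lipschitz dynamics. The class also contains the RKHS balls of Matérn kernels with smoothness $\nu>s$, for suitable $B$.

The symbols $\lesssim$, $O$ and $\Omega$ hide constants that depend on $s,d,B$. A tilde also hides logarithms. We do not account for computation, and we take all selections to be measurable.

## 3 Multiplexed Continuous-time RL Algorithm

> **Multiplexed exploration at resolution $h$**
>
> **Repeat:**
> 1. Select a nominal control along which the dynamics are still uncertain.
> 2. For each scale $\omega=1,\frac12,\dots,h$, divide a time window of length about $h/\omega$ into slots.
> 3. Replay the control many times. In each slot, perturb it by $O(\omega)$ according to an independent coin. Measure the state once, after the window.
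> 4. Correlate the measurements with the coin of each slot, and update the model.

**Sharing measurements between cells.** Accuracy $\varepsilon=h^s$ requires learning $f^*$ on $h^{-d}$ cubes of side $h$. An error of $h^s$ in one cube displaces a passing trajectory by $h^{s+1}$, which takes $h^{-2s-2}$ measurements to detect. Treating the cubes separately therefore costs $h^{-2s-d-2}$.

A displacement persists after the trajectory leaves the cube. With independent coins in $1/h$ slots, one batch of measurements can estimate $1/h$ displacements at once.

**Controlling the nonlinearity.** Perturbations move the trajectory, and the unknown dynamics distort their effects. We therefore decompose $f^*$ into details at scales $\omega$ in the control variable. Perturbing by $\omega$ for a time $h/\omega$ moves the state by only $O(h)$. Scale $\omega$ has $h^{-d_x}\omega^{-d_u}$ unknowns, and one window serves $1/\omega$ of them. The cost of this scale is
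$$h^{-2s-2}\,h^{-d_x}\,\omega^{1-d_u}\le h^{-2s-d-1}.$$

**Selecting nominal controls.** For $s>1$, we steer to a reachable state and then hold the input constant. Polynomial extrapolation removes the distortion along the resulting flow line. We select a small family of flow lines from which all reachable states can be interpolated, however thin the reachable set is.

For $s=1$, we perturb a control that may still be optimal. Each such experiment adds only $O(h)$ to the cost of the episode.

### 3.1 Measurement complexity

The lower bounds below assume $d_x\ge2$ and $B\ge B_0$, where $B_0$ depends only on $s$ and $d$. The upper bounds need neither condition.

**Theorem 1.** *For every $s\ge1$,*
$$M_{\rm ctrl}(\varepsilon)=\widetilde\Theta\big(\varepsilon^{-2-(d+1)/s}\big),\qquad M_{\rm model}(\varepsilon)=\widetilde\Theta\big(\varepsilon^{-2-(d+1)/s}\big).$$
*The upper bounds use one measurement per episode. Success probability $1-\delta$ costs a further factor polylogarithmic in $1/\delta$.*

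The next result isolates the roles of the sensor and of rapid excitation.

**Proposition 2.**

*(a) If each measurement also returns $\dot x(t)$ with independent standard Gaussian noise, then $M_{\rm model}(\varepsilon)=\widetilde\Theta(\varepsilon^{-2-d/s})$.*

*(b) With state measurements only, an agent whose controls are piecewise constant with at most $k$ switches per episode needs $\Omega(\varepsilon^{-2-(d+2)/s}/(k+1))$ measurements to output an $\varepsilon$-model.*

Thus learning a model at the rate of Theorem 1 requires controls with $\widetilde\Omega(\varepsilon^{-1/s})$ switches.

### 3.2 Regret

**Theorem 3.** *For all $N\ge1$ and $M\ge2$,*
$$\mathcal R(N,M)=\widetilde\Omega\big(N\,M^{-s/(2s+d+1)}\big).$$
*This bound is attained up to logarithms in each of the following cases:*

- *$s=1$ and $M\le N$;*
- *$s>1$ and $M\le N^{(2s+d+1)/(3s+d+1)}$.*

*In particular, $\mathcal R(N,N)=\widetilde\Theta(N^{(d+2)/(d+3)})$ for Lipschitz dynamics.*

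If each unit of budget has price one, it follows that for every $s\ge1$,
$$\min_M\,\{\mathcal R(N,M)+M\}=\widetilde\Theta\big(N^{(2s+d+1)/(3s+d+1)}\big).$$

All proofs are in Appendix A.

**Summary.** Noisy states suffice for no-regret learning of any bounded Lipschitz ODE. Input design recovers one of the two dimensions lost by numerical differentiation. No agent can recover the other.

## 4 Related work

**Continuous-time reinforcement learning.** Treven et al. (2023) carry the optimistic approach of Curi et al. (2020) over to ODEs. With derivative measurements, they obtain regret of order $\gamma_N\sqrt N$, where $\gamma_N$ is the maximum information gain. This is close to $\sqrt N$ for linear and RBF kernels, but it is not sublinear for Matérn kernels with $\nu\le d/2$. Iten et al. (2025) use the same observations and also treat reward-free exploration. For stochastic systems with general function classes, Zhao et al. (2025a) use drift observations, and Zhao et al. (2025b) use exact state observations. Guo et al. (2026) prove tight rates for finite-state problems with Poisson decision times. We know of no earlier matching bounds for nonparametric controlled ODEs with noisy states.

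**Nonparametric estimation of ODEs.** The closest statistical results are those of Schötz (2024) and Schötz and Siebel (2024). For uncontrolled systems whose observed trajectories cover a $d$-dimensional domain, they establish the rate $M^{-s/(2s+d+2)}$ for estimating the vector field. Schötz also uses polynomial interpolation in time to recover derivatives. Henneuse (2025) studies random initial states. Our agent must create its own coverage, and it attains $M^{-s/(2s+d+1)}$ for predicting trajectories.

**Experiment design and lower bounds.** Estimating many effects from shared measurements goes back to weighing designs (Hotelling, 1944), and it underlies simultaneous perturbation methods (Spall, 1992). The gap between our two sensors resembles the gap between bandit and semi-bandit feedback (Audibert et al., 2014). We also use hierarchical interpolation (Bungartz and Griebel, 2004) and barycentric spanners (Awerbuch and Kleinberg, 2008).

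The lower bound uses moment matching in the style of Lepski et al. (1999). Its priors on perfect squares are inspired by dual polynomials for the OR function (Špalek, 2008). We show that such priors remain indistinguishable under adaptive, nonlinear trajectory measurements.

## 5 Conclusion

We determined the measurement complexity of continuous-time RL from noisy states for every smoothness $s\ge1$, and the minimax regret for Lipschitz dynamics.

The optimal regret for $s>1$ with budgets beyond the range of Theorem 3 remains open. Our lower bounds concern Hölder balls, and smaller classes such as RKHS balls may admit faster rates. The algorithms are not computationally efficient, and their constants contain Grönwall factors that grow exponentially with the horizon.

## References

- Audibert, Bubeck and Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
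- Bárány and Grinberg (1981). On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*
- Bungartz and Griebel (2004). Sparse grids. *Acta Numerica.*
- Curi, Berkenkamp and Krause (2020). Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS.*
- Guo, Iverson, Wijetunga and Chang (2026). Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127.
- Henneuse (2025). On vector field reconstruction from noisy ODE in high ambient dimension. arXiv:2503.08355.
- Hotelling (1944). Some improvements in weighing and other experimental techniques. *Ann. Math. Statist.*
- Iten, Treven, Sukhija, Dörfler and Krause (2025). Sample-efficient and scalable exploration in continuous-time RL. arXiv:2510.24482.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields.*
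- Schötz (2024). Nonparametric estimation of ordinary differential equations: Snake and stubble. arXiv:2407.14989.
- Schötz and Siebel (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
- Špalek (2008). A dual polynomial for OR. arXiv preprint.
- Spall (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control.*
- Treven, Hübotter, Sukhija, Dörfler and Krause (2023). Efficient exploration in continuous-time model-based reinforcement learning. *NeurIPS.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Zhao et al. (2025a). Sample and computationally efficient continuous-time reinforcement learning with general function approximation. arXiv:2505.14821.
- Zhao, Yu, Wang, Huang and Zhou (2025b). Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.

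## A Theory

Sections A.1 and A.2 prove the upper bounds for $s>1$, and Section A.3 treats $s=1$. Section A.4 proves the main lower bounds, and Section A.5 proves Proposition 2. Standard tools are stated in Section A.6.

Throughout, $h=2^{-L}$, and a *cell* is a dyadic cube of side $h$ in the state space. All trajectories stay in the ball of radius $B$, which meets $O(h^{-d_x})$ cells.

### A.1 Bounding the Error along a Flow Line

Assume $s>1$. Let $Q\subset\mathcal U$ be a dyadic cube of side $\omega=2^{-l}$, where $0\le l\le L$. Let $I_Q$ denote Lagrange interpolation in $u$, of degree $r$ in each coordinate, on the equispaced nodes of $Q$. For a node $v$ of $Q$, define the *detail*
$$w_{Q,v}(x)=f^*(x,v)-(I_{Q'}f^*)(x,v).$$
Here $Q'$ is the parent of $Q$, and $I_{Q'}=0$ if $l=0$.

Let $Q_0\supset\dots\supset Q_L$ contain a point $u\in\mathcal U$, and let $\ell_{Q,v}$ be the Lagrange basis functions. Since $I_QI_{Q'}=I_{Q'}$, telescoping gives
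$$f^*(x,u)=\sum_{l=0}^L\sum_v\ell_{Q_l,v}(u)\,w_{Q_l,v}(x)+O(h^s).\tag{1}$$
Each level has $O(1)$ terms, with bounded coefficients.

Fix $(Q,v)$ and write $w=w_{Q,v}$. The interpolation error bound, applied to $\partial_x^\beta f^*(x,\cdot)$, gives
$$|\partial^\beta w|\lesssim\omega^{s-|\beta|}\quad(|\beta|\le r),\qquad\|w\|_{C^s}\lesssim1.\tag{2}$$
Let $F=f^*(\cdot,v)$, with flow $\varphi_t$. Given $\tau_*\in(0,\tau_0]$, where $\tau_0\le1/4$ is a small constant, put
$$\tau=\tau_*h/\omega.$$
No hidden constant in Lemmas 4–6 depends on $\tau_*$.

Take $v'\in\mathcal U$ with $|v'-v|\lesssim\omega$, and let $g=f^*(\cdot,v')-F$. For a starting state $x$ and a function $a:[0,2\tau]\to[0,1]$, consider
$$\dot y_a=F(y_a)+a(t)g(y_a),\qquad y_a(0)=x.\tag{3}$$
Let $\Phi_a(\theta,t)$ be the transition matrix of its linearization from time $t$ to time $\theta$. Write $y=y_0$ and
$$H_a(\theta,t)=\Phi_a(\theta,t)\,g(y_a(t)).$$

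**Lemma 4.** *For $0\le t\le\theta\le2\tau$, the function $\eta\mapsto H_{\eta a}(\theta,t)$ is within $O(h^s)$ on $[0,1]$ of a polynomial of degree $q=\lceil s/\alpha\rceil$.*

*Proof.* We may assume that $h$ is small, since $H$ is bounded. We have $|g|\lesssim\omega$, and all derivatives of $g$ of order at most $r$ are $O(\omega^\alpha)$.

Let $P_t(z)$ and $G_t(z)$ be the Taylor polynomials of degree $r$, at $z=0$, of $F(y(t)+z)-F(y(t))$ and $g(y(t)+z)$. Consider
$$\dot z=P_t(z)+\eta a(t)G_t(z),\qquad z(0)=0.$$
Let $\tilde H(\eta)$ be its linearized transition matrix from $t$ to $\theta$, applied to $G_t(z(t))$.

First let $\eta\in[0,1]$. By Grönwall's inequality, both $y_{\eta a}-y$ and $z$ are $O(\tau\omega)=O(h)$. By Taylor's theorem and Grönwall's inequality, they differ by $O(h^s)$. The Jacobians of the two systems differ by $O(h^{s-1})$, so their transition matrices differ by $O(\tau h^{s-1})$. Hence
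$$|H_{\eta a}(\theta,t)-\tilde H(\eta)|\lesssim\tau h^{s-1}\omega+h^s\lesssim h^s.$$

Now let $\eta$ be complex, with $|\eta|\le c_0h^{-\alpha}$. While $|z|\le1$, we have $|\dot z|\lesssim|z|+|\eta|\omega^\alpha$, and the Jacobian is $O(1+|\eta|\omega^\alpha)$. Moreover,
$$\tau|\eta|\omega^\alpha\le|\eta|(\tau\omega)^\alpha\le c_0.$$
For a small constant $c_0$, the solution therefore stays in $|z|<1$. So $\tilde H$ is holomorphic and $O(1)$ on this disc. By Cauchy's estimates, its Taylor remainder after degree $q$ is $O(h^{\alpha(q+1)})=O(h^s)$ on $[0,1]$. ∎

**Lemma 5 (Probing a flow line).** *Let $x=x^u(t_0)$ for a known control $u$ and a known time $t_0\le1-2\tau$. Let $k\ge r+1$ be an integer, with $k=O(1)$ if $l=0$. Put*
$$\Delta=\tau/k,\qquad\rho=\max_{t\le2\tau}|F(y(t))|,\qquad\zeta=\Delta(\omega+\rho).$$
*From $O((\Delta h^s)^{-2}\log(k/\delta'))$ episodes with one measurement each, one can construct $\hat w$ such that, with probability at least $1-\delta'$,*
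$$\sup_{t\le\tau}|\hat w(t)-w(y(t))|\lesssim h^s+\min\{\zeta^s,\ \omega^{s-1}\zeta\}.$$

*Proof.* Divide $[0,\tau]$ into $k$ slots of length $\Delta$. Assume first that $l\ge1$. The Lagrange basis sums to one, so $w$ is a bounded linear combination of $O(1)$ functions $g$ of the form used in (3).

*Step 1: all slot averages at once.* Fix such a $g$, a time $\theta\in[\tau,2\tau]$ and an amplitude $\eta\in(0,1]$. Let $a$ equal an independent fair bit $a_j$ on slot $j$, and let it vanish after $\tau$. Apply $u$ until $t_0$, then realize (3) with the function $\eta a$, and take a measurement $Y$ at time $t_0+\theta$.

We realize (3) by alternating between $v$ and $v'$ in the required proportions. Comparing the two systems period by period shows that the state error is of the order of the switching period. We take the period below $\Delta h^s$ and absorb this error into the sampling error.

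Let $a^{(b)}$ be $a$ with its value on slot $j$ replaced by $b\in[0,1]$. The variational equation gives
$$m_j(\eta):=\frac{\mathbb E[(4a_j-2)Y]}{\eta\Delta}
=\frac{\mathbb E[y_{\eta a^{(1)}}(\theta)-y_{\eta a^{(0)}}(\theta)]}{\eta\Delta}
=\mathbb E\int_0^1\frac1\Delta\int_{\text{slot }j}H_{\eta a^{(b)}}(\theta,t)\,dt\,db.$$
The last expression is also defined at $\eta=0$, where it is the slot average of $\Phi_0(\theta,t)g(y(t))$. By Lemma 4, it is within $O(h^s)$ of a polynomial of degree $q$ in $\eta$.

The variables $(4a_j-2)Y$ are $O(1)$-sub-Gaussian. The stated number of episodes therefore estimates $m_j(\eta)$ within $O(h^s)$, simultaneously for all $j$ and all $\eta\in\{\frac1{q+1},\frac2{q+1},\dots,1\}$. Lagrange extrapolation gives $m_j(0)$ within $O(h^s)$.

Repeat this for each $g$ and for $r+1$ equispaced values of $\theta\in[\tau,2\tau]$. At these values of $\theta$, we obtain within $O(h^s)$ all slot averages of
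$$G(\theta,t)=\Phi_0(\theta,t)\,w(y(t)).$$

*Step 2: from averages to values.* Put $\kappa=\omega+\rho$ and $\bar w(z)=\kappa^{-s}w(\kappa z)$. By (2), $\|\bar w\|_{C^s}\lesssim1$. Every term in the derivatives of $y$ of orders $1,\dots,r+1$ contains a factor $F(y)$. So these derivatives of $y/\kappa$ are bounded. Also, $\Phi_0$ has bounded $C^s$ norm in each argument, because $\nabla F\circ y$ is $C^{s-1}$.

It follows that $G(\theta,\cdot)=\kappa^s\Phi_0(\theta,\cdot)\bar w(y(\cdot)/\kappa)$ has $C^s$ norm $O(\kappa^s)$. By (2), its Lipschitz constant is $O(\omega^{s-1}\kappa)$.

Given $t\le\tau$, take $r+1$ consecutive slots that contain $t$. Fit the polynomial of degree $r$ whose averages on these slots equal the estimated ones. This operation is bounded independently of $\Delta$ and reproduces polynomials of degree $r$. It therefore recovers $G(\theta,t)$ within $O(h^s+\min\{\zeta^s,\omega^{s-1}\zeta\})$.

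*Step 3: removing the transition matrix.* The function $G(\cdot,t)$ has $C^s$ norm $O(\omega^s)$, and $G(t,t)=w(y(t))$. Extrapolate from the $r+1$ values of $\theta$ to $\theta=t$. The weights are bounded, and the additional error is $O((\tau\omega)^s)=O(h^s)$.

If $l=0$, then $w(y(t))=\dot y(t)$. We measure $y$ within $\Delta h^s$ at the $O(1)$ slot endpoints. Differences give the slot averages, and Step 2 applies with $G=w\circ y$. ∎

### A.2 Bounding the Number of Flow Lines

A *predictor* assigns to every control $u$ a $B$-Lipschitz curve $\hat x^u$ that starts at $0$. Its error up to time $t$ is
$$E(t)=\sup_u\ \sup_{t'\le\min(t,1)}|\hat x^u(t')-x^u(t')|.$$

**Lemma 6.** *Let a predictor be given, let $t_1+2\tau_*\le1$, and put $e=E(t_1+\tau_*)$. From $\widetilde O(\tau_*^{-2}h^{-2s-d-1})$ episodes, and without knowing $e$, one can estimate $f^*(x^u(t_0),u')$ for all controls $u$, all $t_0\le t_1$ and all $u'\in\mathcal U$. With probability at least $1-\delta'$, all errors are at most*
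$$C_0\big(e+(L+1)h^s\big),$$
*where $C_0$ depends only on $s,d,B$.*

*Proof.* Fix a detail $w=w_{Q,v}$. Call a pair $p=(u,t_0)$ a *seed*. Put $x_p=x^u(t_0)$ and $y_p(t)=\varphi_t(x_p)$. Let $\hat y_p(t)$ be the prediction at time $t_0+t$ for the control that follows $u$ until $t_0$ and equals $v$ afterwards. Then $|\hat y_p-y_p|\le e$ on $[0,\tau]$.

*Step 1: grouping seeds by a crossing point.* Let $D_p$ be the least number in $\{h,2h,4h,\dots\}$ such that
$$\max_{t\le\tau}\|\hat y_p(t)-\hat y_p(0)\|_\infty\le2D_p.$$
Then $D_p\lesssim h+\tau\lesssim h/\omega$.

Let $\rho_p$ be the largest speed of $y_p$ on $[0,2\tau]$. On this interval the velocity changes by $O(\tau\rho_p)$, which is at most $\rho_p/4$ if $\tau_0$ is small. Hence $|y_p(\tau)-y_p(0)|\ge\tau\rho_p/2$, and
$$\rho_p\lesssim(D_p+e)/\tau.\tag{4}$$

If $D_p>h$, some coordinate of $\hat y_p$ moves by more than $D_p$, so it takes a value in $D_p\mathbb Z$. We can therefore choose $t_p\in[0,\tau]\cap h\tau\mathbb Z$ such that $z_p=\hat y_p(t_p)$ has a coordinate within $O(h)$ of $D_p\mathbb Z$. If $D_p=h$, this holds with $t_p=0$.

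Group the seeds by the value $D$ of $D_p$ and by the cell that contains $z_p$. For each $D$ there are $O(h^{1-d_x}/D)$ groups.

*Step 2: selecting a few seeds in each group.* Let $\phi(z)$ be the vector of monomials of degree at most $r$ in $(z-\bar z)/h$, where $\bar z$ is the center of the group's cell. We maintain a basis of this feature space, which is initially $h^s$ times the standard basis.

Process the finitely many values of $t_p$ in decreasing order. Suppose that a seed $p$ with the current value has a coefficient of absolute value greater than $2$ when $\phi(z_p)$ is expanded in the basis. Then *select* $p$, and replace the corresponding basis vector by $\phi(z_p)$. Move to the next value when no such seed remains.

Each replacement at least doubles the absolute determinant. The determinant starts at a fixed power of $h$ and stays bounded, so $O(L+1)$ seeds are selected.

For every seed $p$ in the group, we obtain $O(1)$ selected seeds $p_i$ with
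$$\phi(z_p)=\sum_i\lambda_i\phi(z_{p_i})+O(h^s),\qquad|\lambda_i|\le2,\qquad t_{p_i}\ge t_p.\tag{5}$$

*Step 3: interpolating.* The function $\psi=w\circ\varphi_{-t_p}$ has bounded $C^s$ norm and Lipschitz constant $O(\omega^{s-1})$. Taylor expansion at $\bar z$ and (5) give $\psi(z_p)=\sum_i\lambda_i\psi(z_{p_i})+O(h^s)$. Replacing each predicted crossing point by the true one yields
$$w(x_p)=\sum_i\lambda_i\,w\big(y_{p_i}(t_{p_i}-t_p)\big)+O(h^s+\omega^{s-1}e).\tag{6}$$
By (5), all the times $t_{p_i}-t_p$ lie in $[0,\tau]$.

Apply Lemma 5 to each selected seed with $k=(r+1)D/h$. For $l=0$ we have $D\lesssim h$, so $k=O(1)$ as required. By (4), $\zeta\lesssim h+e$. Use the first term of the minimum if $e\le h$, and the second otherwise. The error in Lemma 5 is then $O(h^s+\omega^{s-1}e)$. By (6), we can estimate $w(x_p)$ to this accuracy for every seed.

Insert these estimates into (1). Since $s>1$, the series $\sum_l2^{-l(s-1)}$ converges, which gives the stated error bound.

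*Step 4: counting episodes.* For one detail and one value of $D$, the number of episodes is, up to logarithms,
$$\frac{h^{1-d_x}}D\Big(\frac D{\tau h^{s+1}}\Big)^2\lesssim\omega\,\tau_*^{-2}h^{-2s-d_x-2}.$$
There are $O(\omega^{-d_u})$ details at scale $\omega$, and $\omega^{1-d_u}\le h^{1-d_u}$. Both $D$ and $\omega$ take $O(L+1)$ values. A union bound over the probes completes the proof. ∎

*Proof of the upper bounds in Theorems 1 and 3 for $s>1$.* We improve a predictor iteratively, starting from $\hat x^u\equiv0$.

Let $\lambda_0=6C_0$ and $\kappa=\min\{\tau_0,1/(2\lambda_0)\}$. Set $T_0=0$. While $1-T_i>\varepsilon$, put
$$\tau_i'=\kappa(1-T_i),\qquad T_{i+1}=T_i+\tau_i',$$
and let $h_i$ be the largest power of two with $h_i^s\le\varepsilon/(1-T_i)$. This gives $O(\log(1/\varepsilon))$ blocks, and $T_{i+1}+2\tau_i'\le1$ for each of them.

For each block, apply Lemma 6 with $t_1=T_{i+1}$, $\tau_*=\tau_i'$ and $h=h_i$. Each application takes $\widetilde O(\varepsilon^{-2-(d+1)/s})$ episodes.

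Define the velocity of the new predictor as follows. For $t\in[T_i,T_{i+1})$, take the estimate of $f^*(x^u(\varepsilon\lfloor t/\varepsilon\rfloor),u(t))$ and project it onto the ball of radius $B$. After the last block, use velocity zero.

On block $i$ we have $T_{i+1}+\tau_i'\le t+2\kappa$ and $\tau_i'h_i^s\le\varepsilon$. So the new error satisfies
$$E^+(t)\le C_0\int_0^tE(t'+2\kappa)\,dt'+O\big(\varepsilon\log^2(1/\varepsilon)\big).$$
In the norm $\sup_{t\ge0}\exp(-\lambda_0t)E(t)$, the integral operator has norm at most $C_0\exp(2\kappa\lambda_0)/\lambda_0<1/2$. After $O(\log(1/\varepsilon))$ iterations with fresh data, the error is $\widetilde O(\varepsilon)$.

Output any $\hat f\in\mathcal F$ whose trajectories agree with the predictor to this accuracy. On the success event, $f^*$ is a candidate, and every candidate is an $\widetilde O(\varepsilon)$-model. A union bound and a logarithmic adjustment of $\varepsilon$ give the upper bound of Theorem 1.

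For Theorem 3, learn a model with budget $M$ and $\delta=1/M$, and then follow a nearly optimal control of that model. The expected regret is $O(M)+\widetilde O(NM^{-s/(2s+d+1)})$. The second term dominates in the stated range. ∎

### A.3 Bounding Regret for Lipschitz Dynamics

Assume $s=1$. Divide $[0,1]$ into $1/h$ slots. Let $\mathcal A_h$ be the set of controls that take a constant value $u_j\in h\mathbb Z^{d_u}\cap[0,1)^{d_u}$ on each slot $[jh,(j+1)h)$.

**Lemma 7 (Rounding).** *There is a constant $C_1$ with the following property. For every control $u$ and all $f,f'\in\mathcal F$, there is $\bar u\in\mathcal A_h$ whose trajectory and cost are within $C_1h$ of those of $u$, under both $f$ and $f'$.*

*Proof.* Combine the two states and the two accumulated costs into one system $\dot X=G(X,u)$ with $X(0)=0$. After subtracting a constant from $c$, the function $G$ is $O(1)$-bounded and $O(1)$-Lipschitz on the relevant region.

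The vector $(X((j+1)h)-X(jh))/h$ is within $O(h)$ of a point $b_j$ in the convex hull of the vectors $G(X(jh),v)$, where $v$ ranges over the grid. Fact 11 gives grid values $\bar u_j$ for which all partial sums of $G(X(jh),\bar u_j)-b_j$ are $O(1)$. Thus
$$X(kh)=h\sum_{j<k}G(X(jh),\bar u_j)+O(h).$$
The solution driven by $\bar u$ satisfies the same relation. The discrete Grönwall inequality completes the proof. ∎

For a grid value $v$, let $v^{(l)}$ be its coordinatewise rounding down to a multiple of $2^{-l}$. Define
$$w_0^f(x,v)=f(x,0),\qquad w_l^f(x,v)=f(x,v^{(l)})-f(x,v^{(l-1)})\quad(1\le l\le L).$$
These details sum to $f(x,v)$.

A *bin* of level $l$ is a pair consisting of a cell and a value of $v^{(l)}$. Put $K_l=2^{L-l}$. The number of bins of level $l$ is
$$O(h^{-d_x}2^{ld_u})=O(h^{-d}/K_l).\tag{7}$$

The algorithm runs phases $h=1,\frac12,\dots,h_{\min}$. Put $\iota=\log(4/(h_{\min}\delta))$. Within a phase, a *round* on $u\in\mathcal A_h$ has two parts.

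1. Estimate every $x_j=x^u(jh)$ within $h$ by repeated measurement, and project the estimate onto the ball of radius $B$. At each level $l$, assign slot $j$ to the bin given by this estimate and $u_j^{(l)}$.
2. For each $l$, split the slots into $K_l$ windows of $2^l$ slots. Run $m_l=h^{-3}/K_l$ episodes for each window, following $u$ outside the window. Draw independent fair signs $a_j$ inside it.
   - If $l\ge1$, use $u_j^{(l)}$ when $a_j=1$ and $u_j^{(l-1)}$ when $a_j=-1$. Measure $Y$ at the end of the window.
   - If $l=0$, use the input $0$ in the single slot. Measure $Y$ at its end when $a_j=1$, and at its start otherwise.

A round takes $\widetilde O(h^{-3})$ episodes. Every control it applies is within $O(h)$ of $u$ in $L^1$. By Fact 10, trajectories and costs are within $O(h)$ of those of $u$.

Let $Z_{l,j}$ be the average of $2a_jY/h$ over the episodes of the level-$l$ window that contains slot $j$.

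**Lemma 8 (Confidence intervals).** *Suppose that each phase has $O(\iota^2h^{-d})$ rounds. With probability at least $1-\delta$, all position estimates are accurate and the following holds after every round. If a level-$l$ bin with cell center $\bar x$ and control value $v$ has received $n\ge1$ slots in the current phase, then the average $\bar Z$ of their estimates $Z_{l,j}$ satisfies*
$$|\bar Z-w_l^{f^*}(\bar x,v)|\le C_2\Big(h+\iota\sqrt{K_lh/n}\Big).\tag{8}$$

*Proof.* We first bound the bias. For $l\ge1$, compare two experiments that differ only in $a_j$. During slot $j$, both states are within $O(h)$ of $x_j$. At the end of the slot, their difference is
$$h\,w_l^{f^*}(x_j,u_j)+O(h^2)=O(2^{-l}h).$$
Over the rest of the window, this difference changes by $O(2^lh\cdot2^{-l}h)=O(h^2)$. So the conditional mean of $Z_{l,j}$ is $w_l^{f^*}(x_j,u_j)+O(h)$. The same is immediate for $l=0$. Replacing $x_j$ by $\bar x$ costs another $O(h)$.

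Next, fix a bin, an output coordinate and a count $n$. Consider an episode whose window has a set $S$ of slots assigned to this bin. The set $S$ is fixed before the episode. Let $X$ be $Y\sum_{j\in S}a_j$ minus its conditional mean. By Fact 12,
$$\mathbb E[\exp(\lambda X)\mid\text{past}]\le\exp(C\lambda^2|S|)\qquad\text{for }|\lambda|\le c_0/\sqrt{|S|}.$$
Stop before the first round that would take the bin's count above $n$. Then $\sum|S|\le nm_l$ over the included episodes. The exponential supermartingale with $\lambda=\pm c_0/\sqrt{nm_l}$ gives $|\sum X|\lesssim\iota\sqrt{nm_l}$, except with probability $\exp(-C'\iota)$, where $C'$ can be any large constant.

If the count equals $n$, the fluctuation of $\bar Z$ is $2\sum X/(hm_ln)=O(\iota\sqrt{K_lh/n})$. A union bound over phases, bins, counts and position estimates completes the proof. ∎

*Proof of the upper bounds in Theorems 1 and 3 for $s=1$.* Let $\mathcal V$ be the set of $f\in\mathcal F$ that satisfy, in place of $f^*$, all inequalities (8) obtained so far in any phase. Put $\Gamma=C_3\iota^2$ for a large constant $C_3$.

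Phase $h$ continues as long as there are $f,f'\in\mathcal V$ and $u\in\mathcal A_h$ with
$$V(u,f)\le V^*(f)+2C_1h,\qquad\|x_f^u-x_{f'}^u\|_\infty>\Gamma h.\tag{9}$$
Each time, it runs a round on such a $u$. We cap the number of rounds at a large multiple of $\iota^2h^{-d}$, and we work on the event of Lemma 8. In particular, $f^*\in\mathcal V$.

*The cap is not reached.* By (7), only $O(h^{-d})$ rounds assign a slot to a previously empty bin. Consider any other round. Let $n_{l,j}\ge1$ be the previous count of the level-$l$ bin that receives slot $j$. By Fact 10 and (8), every $f\in\mathcal V$ satisfies
$$\|x_f^u-x^u\|_\infty\lesssim\sum_{l=0}^L\Big(h+\iota\,h\sum_j\sqrt{K_lh/n_{l,j}}\Big).$$
For large $C_3$, condition (9) therefore forces $h\sum_j\sqrt{K_lh/n_{l,j}}>h$ for some $l$. By the Cauchy–Schwarz inequality,
$$\sum_j1/n_{l,j}>1/K_l.$$

Consider the potential $\sum\log\max(n,1)$, summed over the counts $n$ of the level-$l$ bins. In this round it grows by at least $\log(1+1/K_l)\ge1/(2K_l)$. By (7), after $R$ rounds it is $O(h^{-d}K_l^{-1}\log(2R/h))$. Summing over levels gives
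$$R\lesssim(L+1)h^{-d}\log(2R/h),$$
so $R=O(\iota^2h^{-d})$. Phase $h$ thus ends after $\widetilde O(h^{-d-3})$ episodes, and (9) then has no solution.

*Accuracy at the end of a phase.* Let $f,f'\in\mathcal V$, and let $u$ be any control that is $C_1h$-optimal for $f$. Its rounding from Lemma 7 is $2C_1h$-optimal for $f$. Since (9) has no solution,
$$\|x_f^u-x_{f'}^u\|_\infty\le(\Gamma+2C_1)h.\tag{10}$$
Hence $V^*(f')\le V^*(f)+O(\Gamma h)$, and the same holds with $f$ and $f'$ exchanged. Taking $f'=f^*$ shows that $u$ is $O(\Gamma h)$-optimal for the true system.

This applies to every nominal control of phase $h/2$. So each episode of that phase has regret $\widetilde O(h)$.

*Conclusion.* Choose $\delta=1/M$ and $h_{\min}=\widetilde\Theta(M^{-1/(d+3)})$, so that all phases fit within the budget. Afterwards, follow a $C_1h_{\min}$-optimal control of any $f\in\mathcal V$. For $M\le N$, the expected regret is
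$$\widetilde O\Big(\sum_hh^{-d-2}+Nh_{\min}+N/M\Big)=\widetilde O\big(NM^{-1/(d+3)}\big).$$

For Theorem 1, run the algorithm with $c=0$. Every control is then optimal, so (10) shows that every $f\in\mathcal V$ is an $\widetilde O(h_{\min})$-model. ∎

### A.4 Bounding the Number of Measurements from Below

We first prove an indistinguishability result for a vector $\theta\in\{0,1\}^A$, whose coordinates we call *arms*.

Let $R$ be a positive integer with $R^2\le A$. Take $R^2$ disjoint blocks of $A'=\lfloor A/R^2\rfloor$ arms. Draw $\theta$ as follows.

1. Choose an arm $I_l$ uniformly from each block $l$, independently.
2. Draw $\kappa\sim\mathrm{Bin}(2R,\frac12)-R$, conditioned on a given parity.
3. Draw $\zeta\in\{0,1\}^{R^2}$ uniformly among the vectors with $\kappa^2$ ones.
4. Set $\theta_{I_l}=\zeta_l$, and set all other coordinates to zero.

Call the two resulting laws $\nu_{\rm even}$ and $\nu_{\rm odd}$. They satisfy
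$$\nu_{\rm odd}(\theta=0)=0,\qquad\nu_{\rm even}(\theta=0)=2\binom{2R}R4^{-R}\ge R^{-1/2}.\tag{11}$$

Every polynomial in $\zeta$ of degree less than $R$ has the same mean under both laws. Indeed, its conditional mean given $\kappa$ is a polynomial $p(\kappa)$ of degree less than $2R$, and $\sum_\kappa(-1)^\kappa\binom{2R}{R+\kappa}p(\kappa)=0$.

**Lemma 9.** *Consider a randomized procedure that makes at most $n$ adaptive queries $(a_t,g_t)$. Here $a_t\ge0$, $\|a_t\|_1\le1$, and $g_t$ is a polynomial of degree at most $q$ that is $\mu$-Lipschitz on $[0,1]$. The answer is $g_t(\langle a_t,\theta\rangle)$ plus standard Gaussian noise. If $n\mu^2\le A'/(4R^6)$, then the laws of the transcript under $\nu_{\rm even}$ and $\nu_{\rm odd}$ are at total variation distance $O(2^{-m})$, where $m=\lfloor(R-1)/(q+1)\rfloor$.*

*Proof.* Let $\mathcal E$ be an event determined by the transcript and the internal randomness. It suffices to approximate $\mathbb P(\mathcal E\mid\zeta)$ uniformly, within $O(2^{-m})$, by a polynomial in $\zeta$ of degree less than $R$.

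*Step 1: a reference experiment.* Call arm $i$ *heavy* at time $t$ if
$$\mu^2\sum_{t'\le t}a_{t',i}^2>R^{-4}.$$
This is known before answer $t$ is given. At most $n\mu^2R^4\le A'/(4R^2)$ arms ever become heavy.

Let $\theta^t$ be $\theta$ with all arms that are not heavy at time $t$ set to zero. For fixed $\zeta$, let $\mathbb Q$ be the experiment whose answers are $g_t(\langle a_t,\theta^t\rangle)+\xi_t$. Put
$$D_t=g_t(\langle a_t,\theta\rangle)-g_t(\langle a_t,\theta^t\rangle).$$
By the Cauchy–Schwarz inequality,
$$\sum_tD_t^2\le R^2\sum_{l=1}^{R^2}\ \sum_{t:\ I_l\text{ not heavy at }t}\mu^2a_{t,I_l}^2\le1.$$

For $z\in\mathbb C$, define
$$\Lambda(z)=\exp\Big(z\sum_tD_t\xi_t-\frac{z^2}2\sum_tD_t^2\Big).$$
Then $\Lambda(1)$ is the density of the true experiment with respect to $\mathbb Q$. For real $z$, the mean of $\Lambda(z)$ under $\mathbb Q$ is one. It follows that
$$\mathbb E_{\mathbb Q}|\Lambda(z)|\le\exp(|z|^2/2),\qquad\mathbb E_{\mathbb Q}\Lambda(1)^2\le3.\tag{12}$$

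*Step 2: few of the arms $I_l$ become heavy.* Let $\mathcal H$ be the set of $l$ for which $I_l$ becomes heavy. Fix a set $J$ of blocks. Condition on the noise, the internal randomness and $(I_l)_{l\notin J}$.

List the arms in the order in which they become heavy, breaking ties by index. Under $\mathbb Q$, the run depends on $(I_l)_{l\in J}$ only through whether each listed arm belongs to this tuple. A tuple with $J\subset\mathcal H$ is therefore determined by the $|J|$ positions in the list at which its arms appear. There are at most $(A'/(4R^2))^{|J|}$ such tuples, out of $(A')^{|J|}$.

Thus $\mathbb Q(J\subset\mathcal H)\le(4R^2)^{-|J|}$. A union bound over the sets $J$ of size $m+1$ gives $\mathbb Q(|\mathcal H|>m)\le4^{-m}$.

*Step 3: polynomial approximation.* Let
$$\Psi_\zeta(z)=\mathbb E_{\mathbb Q}\big[1_{\mathcal E}\,1_{|\mathcal H|\le m}\,\Lambda(z)\big].$$
By Step 2, (12) and the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E\mid\zeta)=\Psi_\zeta(1)+O(2^{-m})$. The function $\Psi_\zeta$ is entire and is bounded by an absolute constant on $|z|\le2$. So the sum of its Taylor coefficients of orders $0,\dots,m$ is within $O(2^{-m})$ of $\Psi_\zeta(1)$.

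It remains to bound the degree of these coefficients in $\zeta$. Fix all $I_l$, the noise and the internal randomness, and take $J$ with $|J|\le m$. The event $\{\mathcal H=J\}$, and the transcript on this event, depend on $\zeta$ only through $(\zeta_l)_{l\in J}$. Any function of these bits has degree at most $m$.

Given these bits, on this event each $D_t$ is a polynomial of degree at most $q$ in $\zeta$. The coefficient of $z^k$ in $\Lambda(z)$ has degree $k$ in the variables $D_t$. Sum over $J$ and take expectations. For $k\le m$, the coefficient of $z^k$ in $\Psi_\zeta$ then has degree at most $m+qk<R$. ∎

**The hard systems.** Fix a smooth function $b:\mathbb R\to[0,1]$ that is supported in $(0,1)$, equals $1$ on $[\frac14,\frac34]$, and is monotone on each side of $\frac12$. Let $\bar b=\int b$. For small $h$, make three partitions into cubes of side $h$:

- $[\frac12,\frac34]$ into $K=1/(4h)$ *layers* $j$;
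- $[0,1]^{d_x-1}$ into $W=h^{1-d_x}$ *tubes* $z$;
- $\mathcal U$ into $A=h^{-d_u}$ *arms* $i$.

Let $b_j,b_z,b_i$ be the products of rescaled copies of $b$ supported on these cubes. Let $\chi_2,\dots,\chi_{d_x}\ge0$ be smooth, with unit integrals and disjoint supports in $(0,\frac14)$. For a binary array $\theta$, define
$$\dot x_1=1,\qquad\dot x_k=\chi_k(x_1)u_1+1_{k=2}\,h^s\sum_{z,j,i}\theta_{z,j,i}\,b_j(x_1)\,b_z(x_2,\dots,x_{d_x})\,b_i(u)\quad(k\ge2).\tag{13}$$
The bumps have disjoint supports, so these systems lie in $\mathcal F$ when $B\ge B_0$.

By time $\frac14$, the control has selected a point of $[0,1]^{d_x-1}$, and any point can be selected. The trajectory then stays in the tube $z$ that contains this point. Separation of variables gives, for $t\ge\frac14$,
$$x_2(t)=x_2(\tfrac14)+h\,\Xi\Big(h^s\sum_{j,i}\theta_{z,j,i}\,a_{j,i}(t)\Big),\qquad a_{j,i}(t)=\frac1h\int_0^tb_j(t')\,b_i(u(t'))\,dt'.\tag{14}$$
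Here $\Xi$ solves $\Xi'=\beta\,b(\beta'+\Xi)$ with $\Xi(0)=0$, and $\beta,\beta'\in[0,1]$ are determined by the selected point. Thus $0\le\Xi'\le1$, and each derivative of $\Xi$ is uniformly bounded. Also, $a_{j,i}\ge0$ and $\sum_ia_{j,i}\le\bar b\le1$.

Take the cost $c(x,u)=c_0\,\varrho(x_1)\min\{1,\max\{0,x_2\}\}$. Here $\varrho$ is smooth, has integral $1$ on $(\frac14,\frac12)$ and $-1$ on $(\frac34,1)$, and vanishes elsewhere. The constant $c_0>0$ makes $c$ $1$-Lipschitz. The cost of an episode is then
$$-c_0\big(x_2(\tfrac34)-x_2(\tfrac12)\big).$$

Suppose that $\theta_{z,j,\cdot}\ne0$ in exactly $K'$ layers of tube $z$. By (14), every control in this tube has cost at least $-c_0\bar b\,h^{s+1}K'$. Equality is attained by starting at the center of the tube and using, in each of these layers, the center of an arm with $\theta_{z,j,i}=1$. Indeed, the displacement is at most $h^s/4\le h/4$, so $b_z=1$ throughout.

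*Proof of the lower bounds in Theorems 1 and 3.* Let $q=d_u+2$ and $\mu=2h^{s+1}$. Choose $R=\Theta(\log(1/h))$ so that $2^{-m}\le h^2$ in Lemma 9. Put
$$n=\Big\lfloor\frac{A'}{4R^6\mu^2}\Big\rfloor=\Theta\big(R^{-8}h^{-2s-2-d_u}\big).$$
Consider any agent with budget
$$M\le Wn/10=\Theta\big(R^{-8}h^{-2s-d-1}\big).\tag{15}$$

Under $\mathbb P_0$, draw all vectors $\theta_{z,j,\cdot}$ independently from $\nu_{\rm even}$. Under $\mathbb P_z$, use $\nu_{\rm odd}$ instead in tube $z$.

*Tube $z$ is better than all others.* Under $\mathbb P_z$, all layers of tube $z$ are nonzero. By (11) and a Chernoff bound, every other tube has at least $K/(2\sqrt R)$ zero layers, except with probability $W\exp(-K/(8\sqrt R))=o(1)$. On this event, every control outside tube $z$ is suboptimal by at least
$$\gamma=\frac{c_0\bar b\,h^s}{8\sqrt R}.$$

*The agent cannot find this tube.* Count a measurement towards tube $z$ if it is taken after time $\frac14$ in an episode that selects this tube. Stop the interaction just before the $(n+1)$-st such measurement.

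Change the layers of tube $z$ from $\nu_{\rm even}$ to $\nu_{\rm odd}$ one at a time. For one such change, condition on all other layers of all tubes. By (14), only the counted measurements depend on the remaining layer $j$. They do so through a known smooth function of $\langle a_{j,\cdot},\theta_{z,j,\cdot}\rangle\in[0,1]$.

Replace this function by its Taylor polynomial of degree $q$. For small $h$, this polynomial is $\mu$-Lipschitz, and the error is $O(h^{1+s(q+1)})$. The Kullback–Leibler divergence caused by the replacement is
$$O(nh^{2+2s(q+1)})=O(h^{2sq-d_u})=O(h^4).$$
By Pinsker's inequality and Lemma 9, changing one layer changes the law of the stopped interaction by $O(h^2)$ in total variation. Summing over the $K$ layers, the stopped laws under $\mathbb P_0$ and $\mathbb P_z$ are at distance $O(h)$.

For Theorem 1, let $S_z$ be the indicator that the output control selects tube $z$. For Theorem 3, let $S_z$ be the fraction of episodes that select it. In both cases $\sum_zS_z\le1$. The variable that equals $1$ if the interaction is stopped, and $S_z$ otherwise, is determined by the stopped interaction. Therefore
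$$\mathbb E_zS_z\le\mathbb E_0S_z+\mathbb P_0(\text{tube }z\text{ receives more than }n\text{ measurements})+O(h).$$
By (15), at most $W/10$ tubes receive more than $n$ measurements. Averaging over $z$ gives a tube with $\mathbb E_zS_z\le1/W+1/10+O(h)\le1/5$.

Under this prior, the output is suboptimal by at least $\gamma$ with probability at least $4/5-o(1)$. Likewise, the expected regret is at least $(4/5-o(1))N\gamma$. Each conclusion also holds for some fixed $\theta$.

For Theorem 1, choose $h$ so that $\varepsilon<\gamma\lesssim\varepsilon$. For Theorem 3, choose the largest sufficiently small $h$ for which (15) holds. ∎

### A.5 Bounds for Derivative Sensors and Rare Switching

*Proof of Proposition 2.* For the upper bound in (a), we replace Lemma 6 by a direct procedure. Group the seeds by the cell of their predicted state $\hat x^u(t_0)$. Select $O(L+1)$ seeds in each cell as in Step 2 of that lemma, with all $t_p=0$. At each selected seed, use the derivative sensor to estimate $f^*(x_p,v)$ within $h^s$, for all $O(h^{-d_u})$ nodes $v$ of level $L$.

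Interpolation gives error $O(e+h^s)$ from $\widetilde O(h^{-2s-d})$ measurements. This also holds for $s=1$, with one node per cube. The iteration of Section A.2 then gives the claim.

For the lower bounds, use (13) with $b'$ in place of $b$ in the factors $b_j$. Draw all $WKA=h^{-d}/4$ bits independently and uniformly. Formula (14) still holds, now with $\sum_i|a_{j,i}|\le2$.

Suppose that two arrays differ in more than $1/8$ of their bits. Then some tube has at least $K/8$ layers that contain a differing arm. Start at the center of this tube. In each such layer, use the center of that arm during the half of the layer in which $b'$ has the sign of the difference. Use $u=0$ at all other times after $\frac14$. Both trajectories stay where $b_z=1$, and they end at distance at least $(K/8)h^{s+1}=h^s/32$.

An $(h^s/65)$-model therefore determines all but $1/8$ of the bits. An agent that succeeds with probability $3/4$ yields an estimator whose expected fraction of errors is at most $3/8$. By Fact 13, the average divergence between neighboring arrays must be $\Omega(1)$.

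By (14), flipping bit $(z,j,i)$ changes a state measurement in tube $z$ by at most $h^{s+1}|a_{j,i}|$. It does not affect measurements in other tubes.

For (b), note that $\int b'=0$. So $a_{j,\cdot}$ vanishes unless layer $j$ contains a switch or the measurement time. For one measurement, the squared changes, summed over all bits, are at most $4(k+1)h^{2s+2}$. The chain rule for the divergence gives $M(k+1)h^{2s+2+d}\gtrsim1$.

For (a), the squared changes of the state sum to at most $4Kh^{2s+2}=O(h^{2s})$. The dynamics are Lipschitz, so the same bound holds for the changes of the derivative that are caused by the state. At most one bit also affects the derivative directly, and it does so by $O(h^s)$. Hence $Mh^{2s+d}\gtrsim1$.

Choosing $h$ with $65\varepsilon\le h^s\lesssim\varepsilon$ completes the proof. ∎

### A.6 Useful Facts and Inequalities

**Fact 10 (Consequence of Grönwall's inequality).** For $f,f'\in\mathcal F$ and controls $u,u'$,
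$$\|x_f^u-x_{f'}^{u'}\|_\infty\lesssim\int_0^1|u(t)-u'(t)|\,dt+\int_0^1\big|(f-f')(x_f^u(t),u(t))\big|\,dt.$$

**Fact 11 (Bárány and Grinberg, 1981).** Let $S_1,S_2,\dots$ be subsets of the unit ball of $\mathbb R^n$, each containing $0$ in its convex hull. Then there are $z_j\in S_j$ with $|\sum_{j\le k}z_j|\le2n$ for all $k$.

**Fact 12 (Vershynin, 2018, Section 2.7).** Let $X_1,X_2$ be possibly dependent random variables with sub-Gaussian norms at most $\sigma_1,\sigma_2$. There are absolute constants $c_0,C>0$ such that
$$\mathbb E\exp\big(\lambda(X_1X_2-\mathbb E[X_1X_2])\big)\le\exp(C\lambda^2\sigma_1^2\sigma_2^2)\qquad\text{for }|\lambda|\le\frac{c_0}{\sigma_1\sigma_2}.$$

**Fact 13 (Assouad's lemma in averaged form, with Pinsker's inequality; see Tsybakov, 2009, Chapter 2).** Let $\theta$ be uniform on a binary cube, and let the data have law $P_\theta$. Let $\overline{\rm KL}$ be the average of ${\rm KL}(P_\theta\|P_{\theta'})$ over ordered pairs that differ in one bit. Then the expected fraction of incorrect bits of any estimator is at least $\frac12\big(1-(\overline{\rm KL}/2)^{1/2}\big)$.
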